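# Minimum Safe Reductions of Examples in Relational Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** A relational learning example may be replaced by a smaller one if no admissible hypothesis tells the two apart. Kuželka, Szabóová and Železný found such safe reductions in polynomial time for function-free Horn theories of treewidth at most $k$, but their reductions can be far from the smallest. We strengthen their result in two ways. First, hypotheses may contain arbitrary function symbols for $k=1$ and unary ones for every $k$, and these are exactly the signatures for which the result holds. Second, for $k=1$ we compute in polynomial time a reduction that is never larger than the NP-hard θ-reduction. For non-recursive examples it is a minimum safe reduction if the head is ground or absent, and within a factor of three otherwise. For every $k\ge2$, we prove that no constant factor is achievable unless P = NP.

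**Keywords** Relational learning · Safe reduction · Bounded treewidth · Hardness of approximation

## 1 Introduction

A relational learner spends much of its time testing whether hypotheses cover examples, so it pays to make the examples small. The classical tool, θ-reduction, is NP-hard to compute. Kuželka, Szabóová and Železný [9] avoided this obstacle by preserving only what the hypothesis language can express. Their main theorem says that examples subsumed by the same function-free Horn clauses of treewidth at most $k$ are covered by the same theories made of such clauses. It justifies two greedy polynomial-time procedures, literal elimination and literal substitution.

This leaves two questions. For which hypotheses does the reduction remain safe? And how close to the smallest equivalent example can one get in polynomial time? The smallest equivalent clause is named in [9] as the ideal outcome, but the greedy procedures can miss it by an unbounded factor.

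Our first main contribution removes the assumption that hypotheses are function-free, to the extent that the signature allows. Unary function symbols are harmless for every $k$. For $k=1$, the case used in all experiments of [9], function symbols of any arity are harmless. In every remaining case the theorem fails.

Our second main contribution is a dichotomy for the size of reductions. For $k=1$ we compute the ideal reduction of [9] exactly, in polynomial time. We also compare against *all* safely equivalent examples. For non-recursive examples we attain the minimum if the head is ground or absent, and we are within a factor of two or three if the head has one or two variables. For every $k\ge 2$ the minimum is NP-hard to approximate within any constant, even without heads.

Several ideas come from earlier work. The link between Datalog, treewidth and existential pebble games is due to Kolaitis and Vardi [8] and Dalmau, Kolaitis and Vardi [5]. Bustan and Grumberg [3] minimize Kripke structures under simulation by merging equivalent states and discarding dominated transitions. We use both ideas, although merging alone is unsafe here because hypotheses detect loops and parallel literals. Rebuilding a structure from its two-variable types follows Otto [12], whose aim was a canonical representative for two-variable logics. Barceló, Romero and Zeume [2] compute acyclic overapproximations of Boolean queries over binary schemas in polynomial time. In our terms they seek an equivalent clause that is itself acyclic, which need not exist. Our lower bound combines the parity constructions of Tseitin [13] and Cai, Fürer and Immerman [4] with gap amplification by self-composition, as in [6].

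Section 2 fixes the terminology. Section 3 treats function symbols, Section 4 gives the algorithm, and Section 5 the lower bound. Section 6 concludes. The proofs are in Appendix A.

## 2 Preliminaries: Logic, Treewidth, Consistency

A clause $A$ is a finite set of literals, $|A|$ is their number, and $vars(A)$ is its set of variables. The atoms of its negative literals form its *body*. A Horn clause has at most one positive literal, its *head*, and a *negative* clause has none. We say that $A$ θ-subsumes $B$ if $A\theta\subseteq B$ for some substitution $\theta$.

### 2.1 Learning from Entailment

An *example* is a function-free clause that is not a tautology. A Horn example is *non-recursive* if the predicate of its head, if it has one, does not occur in its body. Constants forbidden in hypotheses are assumed to have been replaced by variables, as in [9].

A theory $\mathcal H$ *covers* $e$ if $\mathcal H\models e$. For Horn theories we use the usual description of covering by least Herbrand models [11]. Regard the variables of $e$ as new constants, and give the negative clauses of $\mathcal H$ the head $\bot$. An atom is *derivable from $e$* if it lies in the body of $e$, or is the head of a ground instance of a clause of $\mathcal H$ whose body atoms are derivable. Then $\mathcal H\models e$ if and only if $\bot$ or a positive literal of $e$ is derivable from $e$.

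**Definition 1 (Safe equivalence [9])** Two examples are *safely equivalent* w.r.t. a set of theories $\mathcal L$ if the same members of $\mathcal L$ cover them.

### 2.2 Treewidth and Bounded Subsumption

A *tree decomposition* of a clause is a tree whose nodes carry sets of variables, called bags. The variables of each literal must lie together in some bag, and the bags containing any given variable must form a subtree. Its width is the largest bag size minus one. The *treewidth* of the clause is the least width of such a decomposition.

Throughout, $k\ge1$ is fixed. Let $X_k^*$ be the set of function-free clauses of treewidth at most $k$, and let $X_k$ be the set of Horn clauses among them. Let $\mathcal L_k$ be the set of theories composed of clauses from $X_k$.

**Definition 2 (x-equivalence [9])** Two clauses are *x-equivalent* w.r.t. a set $X$ if the same members of $X$ θ-subsume them. We write $\approx_k$ for x-equivalence w.r.t. $X_k$. We write $A\preceq_k B$ if every member of $X_k$ that θ-subsumes $A$ also θ-subsumes $B$.

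The theorem that we improve is the following.

**Proposition 1 ([9, Proposition 8])** *If $e\approx_k e'$, then the examples $e$ and $e'$ are safely equivalent w.r.t. $\mathcal L_k$.*

Tautologies have to be excluded here, since $p(U,V,W)\leftarrow p(U,V,W)$ is $\approx_1$-equivalent to the empty clause.

### 2.3 Strategies and k-consistency

Fix a nonempty finite set $K$ of constants containing those of $e$ and $e'$. A *position* is a substitution $p$ that maps at most $k+1$ variables of $e$ into $vars(e')\cup K$. A set of positions is *closed* if each member $p$ satisfies these conditions:

- **(S1)** Every negative literal of $e$ whose variables lie in $\mathrm{dom}\,p$ is mapped by $p$ into $e'$.
- **(S2)** All restrictions of $p$ are members.
- **(S3)** If $|\mathrm{dom}\,p|\le k$ and $V\in vars(e)$, then some member extends $p$ and is defined on $V$.

A nonempty closed set is a *strategy*. The largest closed set is denoted by $S_k(e,e')$. The $k$-consistency algorithm computes it in polynomial time by repeatedly deleting positions that violate a condition. This also decides $\preceq_k$ (Lemma 1).

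## 3 Safe Reduction for Theories with Function Symbols

For a set $F$ of function symbols of positive arity, let $\mathcal L_k^F$ be the set of Horn theories whose clauses have treewidth at most $k$ and may use symbols from $F$.

Proposition 1 is proved in [9] by showing that resolution does not increase treewidth. That argument is unavailable here. Resolving $q(U)\leftarrow p(U)\wedge s(U,W)$ with $p(f(V_1,V_2))$ turns two clauses of treewidth 1 into one of treewidth 2. For $k=1$ the conclusion nevertheless survives.

**Proposition 2** *Suppose that $k=1$ or that all symbols of $F$ are unary. If $e\preceq_k e'$, then every theory in $\mathcal L_k^F$ that covers $e$ also covers $e'$. In particular, $e\approx_k e'$ implies safe equivalence w.r.t. $\mathcal L_k^F$.*

Proposition 1 is the case $F=\emptyset$. The premise still refers only to function-free clauses, so the larger language costs nothing in running time or in the size of the reduction. The examples need not be Horn. The next two examples show that the remaining assumptions are needed.

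*Example 1* Let $e_n$ be the negative clause with body $\{edge(V_i,V_j):1\le i,j\le n,\ i\ne j\}$. Injective maps between variables give strategies in both directions between $e_{k+1}$ and $e_{k+2}$, so $e_{k+1}\approx_k e_{k+2}$. For a binary symbol $f$ and $1\le i<j\le k+2$, take the clauses

$$at_1(f(U,W),U),\qquad at_{i+1}(f(U,W),V)\leftarrow at_i(W,V),$$

$$g_{ij}(W)\leftarrow at_i(W,U)\wedge at_j(W,V)\wedge edge(U,V),\qquad \leftarrow\textstyle\bigwedge_{i<j}g_{ij}(W).$$

They have treewidth at most 2, and they derive $\bot$ exactly when some list enumerates a clique of size $k+2$. So they cover $e_{k+2}$ but not $e_{k+1}$. A symbol of higher arity simulates $f$ by repeating an argument. Hence Proposition 2 fails for every pair $(k,F)$ that it excludes.

*Example 2* The clauses $c_1(U)\vee\dots\vee c_{k+1}(U)$ and $\leftarrow edge(U,V)\wedge c_i(U)\wedge c_i(V)$, for $i\le k+1$, have treewidth 1. They also cover $e_{k+2}$ but not $e_{k+1}$. So the Horn assumption cannot be dropped for any $k$.

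To prove that a reduction is smallest among all safe ones, we need a converse.

**Proposition 3** *Let $e,e'$ be Horn examples, with $e$ non-recursive. If they are safely equivalent w.r.t. $\mathcal L_k$, then $e\approx_k e'$.*

**Definition 3 (Minimum safe reduction)** For a Horn example $e$, let $\mathrm{opt}_k(e)$ be the least number of literals in a Horn example safely equivalent to $e$ w.r.t. $\mathcal L_k$.

## 4 Minimum Reduction for Treewidth One

Our algorithm determines what every equivalent clause must contain, and then builds a new clause from those requirements. A literal with more than two variables is not an instance of any literal of a clause in $X_1$, so we delete such literals first. In this section and its proofs, the *terms* of a clause are its variables and the constants in $K$.

For terms, or pairs of terms, $\bar s$ of $e$ and $\bar t$ of $e'$, write $\bar s\le\bar t$ if some position in $S_1(e,e')$ is defined on the variables of $\bar s$ and maps $\bar s$ to $\bar t$. Identity maps form a strategy and strategies compose, so $\le$ is a preorder. We denote its equivalence by $\equiv$ and its strict part by $<$. A constant lies only below itself. The following notions use $e'=e$.

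**Definition 4 (Types and classes)** The *vertex type* of a variable $U$ is the set of negative literals whose only variable is $U$, with $U$ replaced by a placeholder. For $U\neq V$, the *edge type* $\tau(U,V)$ is the set of negative literals whose variables are exactly $U,V$, with these replaced by a first and a second placeholder. Exchanging the placeholders in $\tau$ gives $\tau^{-1}$.

A variable is *maximal* if no term lies strictly above it. A pair $(U,V)$ of distinct variables is *essential* if $\tau(U,V)\ne\emptyset$ and no term $t$ satisfies $(U,V)<(U,t)$.

The *needed* variables form the least set that contains the maximal variables and the variables of the head, is closed under $\equiv$, and contains $V$ whenever it contains $U$ and $(U,V)$ is essential. A *class* is an $\equiv$-class of needed variables.

All members of a class have the same vertex type. For classes $c,d$, put

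$$D(c,d)=\{\tau(U,V): U\in c,\ V\in d,\ (U,V)\text{ essential}\}.$$

Let $s_c$ be the number of symmetric types $\tau=\tau^{-1}$ in $D(c,c)$. Let $q_c$ be the number of two-element sets $\{\tau,\tau^{-1}\}$ that meet $D(c,c)$. Let $n_c$ be the least $n\ge1$ such that

$$n\ge|D(d,c)|\ \text{ for all } d\ne c,\qquad s_c\lceil n/2\rceil+q_c\,n\le\binom n2. \tag{1}$$

**Type reconstruction algorithm (TRA):**

1. Given a Horn example $e$, delete its literals with more than two variables. Let $v$ be the number of variables in the head, with $v=0$ if no head remains. Compute the classes, the sets $D(c,d)$ and the numbers $n_c$.
2. Start with the ground negative literals of $e$. For each class $c$, create variables $(c,0),\dots,(c,n_c-1)$ with the vertex type of $c$.
3. On the variables of each class $c$, choose $q_c$ Hamilton cycles and $s_c$ edge covers of size $\lceil n_c/2\rceil$, all edge-disjoint (Lemma 4). Put each symmetric type of $D(c,c)$ on its own edge cover. For each of the $q_c$ sets $\{\tau,\tau^{-1}\}$, orient one cycle and put $\tau$ on its arcs.
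4. Treat each two distinct classes once, naming them so that $n_c\le n_d$. Let $D(d,c)=\{\tau_0,\tau_1,\dots\}$. For all $i,j$, join $(d,j)$ to $(c,(i+j)\bmod n_c)$ with type $\tau_i$. Let $\sigma_0,\sigma_1,\dots$ be the types in $D(c,d)$ whose inverses are not in $D(d,c)$. For all $i,j$, record a *crossing edge* of type $\sigma_i$ from $(c,j)$ to $(d,i)$.
5. If $v=0$, add the head, if any, and return.
6. Otherwise make two copies of the variables and their literals. Insert each crossing edge twice, once from each copy to the other.
7. If the head has one variable $U$, add the head with $U$ replaced by a variable of its class, and return.
8. If the head has two variables $U\in c$ and $V\in d$, create a further variable $W$ of class $c$ with the vertex type of $c$. Join it with type $\tau(U,V)$ to a variable $W'$ of class $d$ in the second copy. For every pair $(\tau,d')\neq(\tau(U,V),d)$ with $\tau\in D(c,d')$, join $W$ with type $\tau$ to a separate variable of class $d'$ in the first copy. Add the head on $W,W'$ and return.

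**Proposition 4** *TRA runs in polynomial time and returns a Horn example $\widehat e\approx_1 e$, which is therefore safely equivalent to $e$ w.r.t. $\mathcal L_1^F$ for every $F$. For every Horn example $e'\approx_1 e$:*

1. *$|\widehat e|\le(1+v)\,|e'|$.*
2. *If $v=0$, then $\widehat e$ has no more variables than $e'$, and no more literals with any given predicate.*

*Consequently, if $e$ is non-recursive, then $|\widehat e|\le(1+v)\,\mathrm{opt}_1(e)$, and $|\widehat e|=\mathrm{opt}_1(e)$ when $v=0$.*

No bound on arities or on the number of predicates is assumed. The same algorithm computes the *x-equivalent reduction* of [9, Definition 10] for treewidth 1, whatever the head.

**Proposition 5** *Given a function-free clause $A$, a smallest function-free clause x-equivalent to $A$ w.r.t. $X_1^*$ can be computed in polynomial time. The computed clause is Horn if $A$ is.*

Equivalence w.r.t. $X_1^*$ is preserved by θ-reduction, and also by literal elimination and substitution [9, Propositions 4–6]. So the shorter of the outputs of Propositions 4 and 5 is never larger than the result of any combination of these three methods. It can be much smaller.

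*Example 3* Let $n\ge3$ be odd. Consider the negative clause $e$ with body atoms $a_i(V_x,V_{x+(i,0)})$ and $b_i(V_x,V_{x+(0,i)})$, for $x\in\mathbb Z_n^2$ and $1\le i\le(n-1)/2$. It has $n^2(n-1)$ literals.

No literal can be eliminated. In $e$, every sequence of predicates can be followed from every variable in exactly one way. After a deletion, some sequence fails from each variable. No two variables can be identified either, since this creates a loop or two literals on one pair of variables. Thus $e$ is θ-reduced, and both algorithms of [9] return it unchanged.

TRA finds a single class, with $s_c=0$ and $q_c=n-1$. It returns $(2n-1)(n-1)$ literals, which is fewer by a factor of more than $n/2$.

## 5 Hardness of Minimum Reduction for Higher Treewidth

For larger $k$, equivalence is still decidable in polynomial time, but nothing like Proposition 4 can be expected.

**Proposition 6** *Let $k\ge2$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates $\mathrm{opt}_k(e)$ within a constant factor. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log n)^{O(1)}})$, none does so within $2^{(\log|e|)^{1-\eta}}$ for any fixed $0<\eta<1$. Both claims hold for negative, constant-free examples with unary and binary predicates.*

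The difficulty is that a safe reduction need not be a subset or an image of the input. We build, for every assignment to a system of linear equations, a clause whose size grows with the number of violated equations. All these clauses are $\approx_k$-equivalent. We then decode a good assignment from an *arbitrary* small equivalent clause, and amplify the resulting gap by composition.

## 6 Conclusions

We have determined exactly which function symbols can be added to bounded-treewidth Horn hypotheses without invalidating the reduction theorem of [9]. We have also located the boundary of efficient minimization. For non-recursive examples with a ground or absent head, minimum safe reduction takes polynomial time at treewidth 1 and is hard to approximate at every higher treewidth. We do not know whether the factors two and three for heads with variables can be lowered. Our lower bound uses a growing number of predicates, and we have not treated fixed vocabularies. An experimental evaluation of TRA remains to be done.

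## A Propositions and Proofs

### A.1 Strategies

The first lemma adapts the standard argument of [5, 8] to clauses with heads.

**Lemma 1** *(a) Let $C$ be function-free, and let $Z$ be a set of its variables contained in a bag of a decomposition of width at most $k$. Let $\sigma$ map $vars(C)$ into $vars(e)\cup K$ and the negative literals of $C$ into $e$. If $p\in S_k(e,e')$ is defined on the variables in $Z\sigma$, then some $\sigma'$ maps the negative literals of $C$ into $e'$ and agrees with $\sigma p$ on $Z$.*

*(b) $e\preceq_k e'$ if and only if $S_k(e,e')\ne\emptyset$ and every positive literal $h$ of $e$ with at most $k+1$ variables is mapped into $e'$ by some member with domain $vars(h)$.*

*Proof* (a) Traverse the tree from the given bag. Maintain a position defined on the variables in the $\sigma$-image of the current bag, and let $\sigma'$ be $\sigma$ followed by this position. The first position is obtained from $p$ by (S2) and (S3). When passing to a child, restrict to the image of the shared variables and extend again. Connectedness makes $\sigma'$ well defined, and (S1) gives the claim.

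(b) Sufficiency follows from (a), with $Z$ the set of variables of the head.

For necessity, we attach a negative clause $C_p$ to each position $p$ deleted by the consistency algorithm. It has a decomposition of width at most $k$ with $\mathrm{dom}\,p$ inside a bag. Some substitution fixing $\mathrm{dom}\,p$ maps it into $e$, but no substitution extending $p$ maps it into $e'$. Its variables outside $\mathrm{dom}\,p$ are always renamed to fresh ones.

- If (S1) fails, take the offending literal.
- If (S2) fails, take the clause of the deleted restriction and add the bag $\mathrm{dom}\,p$.
- If (S3) fails at $V$, take the union of the clauses of all extensions of $p$ to $\mathrm{dom}\,p\cup\{V\}$. Join their decompositions through that set as a new bag.

If $S_k(e,e')$ is empty, then $C_\emptyset$ refutes $e\preceq_k e'$. If the condition fails for $h$, take the union of $\{h\}$ with all $C_p$ such that $\mathrm{dom}\,p=vars(h)$ and $hp\in e'$. This clause is in $X_k$ and θ-subsumes $e$ but not $e'$. ∎

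### A.2 Function Symbols

Assume $e\preceq_k e'$ and fix $\mathcal H\in\mathcal L_k^F$. Let $T$ be the set of terms built from $vars(e)$, the constants and $F$. Define $T'$ likewise for $e'$. Here "constant" never refers to a variable of $e$ or $e'$.

For $P\subseteq T$, let $\langle P\rangle$ be the closure of $P$ and the constants under $F$. A *morphism* is a map $\langle P\rangle\to T'$ that fixes constants and commutes with $F$. It acts on atoms through their arguments.

**Lemma 2** *Let $\Phi$ be a nonempty set of morphisms with the following properties.*

- ***(M1)** If $\varphi\in\Phi$ is defined on a set $P$ of at most $k$ terms and $t\in T$, then some member of $\Phi$ is defined on $P\cup\{t\}$ and agrees with $\varphi$ on $P$.*
- ***(M2)** If $l$ is an atom with at most $k+1$ variables and $\varphi\in\Phi$ is defined on $l\sigma$, then some $\psi\in\Phi$ is defined on $vars(l)\sigma$ and satisfies $\psi(l\sigma)=\varphi(l\sigma)$.*
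- ***(M3)** If $\varphi\in\Phi$ is defined on a body atom $a$ of $e$, then $\varphi(a)$ is a body atom of $e'$.*

*If $a$ is derivable from $e$ and $\varphi\in\Phi$ is defined on $a$, then $\varphi(a)$ is derivable from $e'$.*

*Proof* We use induction on the derivation, for all $\varphi$ at once. The base case is (M3).

Let $a=h\sigma$ be derived by a clause $C\in\mathcal H$ with head $h$. By (M2) we may assume that $\varphi$ is defined on $vars(h)\sigma$. Traverse a decomposition of $C$ from a bag containing $vars(h)$, adding variables one at a time by (M1). This gives a substitution $\sigma'$ with $h\sigma'=\varphi(a)$. It also gives, for each bag $B$, some $\psi_B\in\Phi$ with $V\sigma'=\psi_B(V\sigma)$ for all $V\in B$.

A body atom $l$ of $C$ has its variables in some bag $B$. So $l\sigma'=\psi_B(l\sigma)$ is derivable from $e'$ by induction. Hence so is $h\sigma'$. ∎

For $k=1$ we need to know how far terms can be taken apart by patterns with two variables. The argument resembles the defect theorem for words [10].

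Call $R\subseteq T$ *independent* if no $r\in R$ lies in $\langle R\setminus\{r\}\rangle$. Every finite $P$ has an independent subset $R$ with $\langle R\rangle=\langle P\rangle$. An element of an independent $R$ cannot equal $f(t_1,\dots,t_m)$ with all $t_i\in\langle R\rangle$, because the $t_i$ are too small to contain it. So $R$ consists exactly of the elements of $\langle R\rangle$ that are neither constants nor of this form.

It follows that $R$ is determined by $\langle R\rangle$, and that every element of $\langle R\rangle$ has a unique expression over $R$. Hence every map $R\to T'$ extends to a unique morphism.

For $S\subseteq\langle R\rangle$, let $\mathrm{supp}_R(S)$ be the set of elements of $R$ occurring in these expressions. Say that $S$ is *built from* $P$ if its members have expressions over $P$ that together use every element of $P$. By uniqueness of expressions,

$$\mathrm{supp}_R(S)=\mathrm{supp}_R(P)\quad\text{whenever $S$ is built from }P\subseteq\langle R\rangle. \tag{2}$$

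A *base* of $S$ is an independent set of at most two terms from which $S$ is built.

**Lemma 3** *If a finite set $S$ has a base, then it has a unique base $\rho(S)$ such that $\langle R\rangle\subseteq\langle\rho(S)\rangle$ for all its bases $R$. If $S$ is built from $P$ and $|P|\le2$, then $\rho(S)=\rho(P)$.*

*Proof* Let $P,Q$ be bases of $S$. Choose an independent $R\subseteq P\cup Q$ with $\langle R\rangle=\langle P\cup Q\rangle$. By (2),

$$\mathrm{supp}_R(P)=\mathrm{supp}_R(S)=\mathrm{supp}_R(Q).$$

Each element of $R$ lies in $P$ or $Q$, so this common support is $R$. If $|R|\ge3$, then two elements of $R$ lie in the same base, say $P$. Then $P\subseteq R$ and $R=\mathrm{supp}_R(P)=P$, a contradiction. So $R$ is a base whose closure contains both $P$ and $Q$. Bases consist of subterms of members of $S$, so there are finitely many, and the first claim follows.

For the second claim, an independent subset $P_0\subseteq P$ with $\langle P_0\rangle=\langle P\rangle$ is a base of $P$. By (2), every base of $P$ is a base of $S$. Hence $P\subseteq\langle\rho(P)\rangle\subseteq\langle\rho(S)\rangle$. By (2) again, $\rho(S)$ is a base of $P$, which gives the reverse inclusion. ∎

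**Proposition 2.** *If $k=1$ or all symbols of $F$ are unary, then $e\preceq_k e'$ and $\mathcal H\models e$ imply $\mathcal H\models e'$ for every $\mathcal H\in\mathcal L_k^F$.*

*Proof* It suffices to find a set $\Phi$ satisfying (M1)–(M3) that contains the morphisms induced by the positions in $S_k(e,e')$. Indeed, Lemma 2 then transfers a derivation of $\bot$. A derivable positive literal of $e$ is not in the body of $e$, so it is an instance of a head and has at most $k+1$ variables. Lemmas 1(b) and 2 then give a derivable positive literal of $e'$.

If all symbols are unary, take just the induced morphisms. A term lies in $\langle\mathrm{dom}\,p\rangle$ exactly when its variables lie in $\mathrm{dom}\,p$, which gives (M2). A set of $k$ terms contains at most $k$ variables, so (S2) and (S3) give (M1). Property (M3) is (S1).

Now let $k=1$ and let $F$ be arbitrary. Call $R$ a *root* if $\rho(R)=R$. Every $\rho(S)$ is a root by Lemma 3, and so is every set of at most two variables. We define the *admissible* morphisms on $\langle R\rangle$, for roots $R$, recursively.

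1. If $R\subseteq vars(e)$, they are those induced by positions in $S_1(e,e')$ with domain $R$.
2. If $R$ consists of one compound term, all morphisms are admissible.
3. If $R=\{r_1,r_2\}\not\subseteq vars(e)$, then $\varphi$ is admissible if each $\varphi(r_i)$ is an *image* of $r_i$. An image of $t$ is a value $\psi(t)$ with $\psi$ admissible on $\langle\rho(\{t\})\rangle$.

The recursion is well founded, because $\rho(\{r_i\})$ either falls under the first two cases or consists of two proper subterms of $r_i$. By the same induction, every root has an admissible morphism and every term has an image. Let $\Phi$ be the set of all admissible morphisms.

*Claim: if $\varphi$ is admissible on $\langle R\rangle$ and $S\subseteq\langle R\rangle$ is finite, then some admissible morphism on $\langle\rho(S)\rangle$ agrees with $\varphi$ on $S$.*

Put $R_0=\mathrm{supp}_R(S)$, so that $\rho(S)=\rho(R_0)$. If $R_0=R$, take $\varphi$. If $R_0=\emptyset$ or $R\subseteq vars(e)$, take the restriction of $\varphi$. Otherwise we are in case 3 with $R_0=\{r_i\}$, and the definition supplies a morphism that agrees with $\varphi$ on $r_i$, hence on $S$. This proves the claim.

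For (M2), apply the claim to the set $S$ of arguments of $l\sigma$. It is built from $P=vars(l)\sigma$, so $\rho(S)=\rho(P)$, and the resulting morphism is defined on $P$.

For (M3), the variables of $a$ lie in $\langle R\rangle$ and hence in $R$. The set $S$ of arguments of $a$ therefore has $\rho(S)=vars(a)$. By the claim, $\varphi$ acts on $a$ as a position does, and (S1) applies.

For (M1), we may assume $P=\{s\}$, taking a constant for $s$ if $P$ is empty. Put $R=\rho(\{s,t\})$ and $R_0=\mathrm{supp}_R(\{s\})$. Since $\rho(\{s\})=\rho(R_0)$, the claim gives an admissible $\psi$ on $\langle\rho(R_0)\rangle$ with $\psi(s)=\varphi(s)$.

If $R_0=R$, take $\psi$. If $R_0=\emptyset$, any admissible morphism on $\langle R\rangle$ will do. Otherwise $R=\{r_1,r_2\}$ and $R_0=\{r_1\}$. Send $r_1$ to $\psi(r_1)$. Choose the value of $r_2$ by (S3) if both terms are variables, and as any image of $r_2$ if not. This morphism is admissible and agrees with $\varphi$ on $s$. ∎

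**Proposition 3.** *Safely equivalent Horn examples $e,e'$ w.r.t. $\mathcal L_k$, with $e$ non-recursive, satisfy $e\approx_k e'$.*

*Proof* Let $C\in X_k$. If $C$ is negative, or its head predicate is absent from its body, then no derivation uses $C$ twice. So $\{C\}$ covers an example exactly when $C$ θ-subsumes it, and $C$ subsumes both of $e,e'$ or neither.

Suppose instead that the head predicate of $C$ occurs in its body. For $\{C\}$ to cover $e$, this must be the head predicate of $e$. But then it is absent from the body of $e$, and no instance of $C$ is applicable. So $\{C\}$ covers neither $e$ nor $e'$, and $C$ subsumes neither. ∎

### A.3 The Type Reconstruction Algorithm

**Lemma 4** *If $s\lceil n/2\rceil+qn\le\binom n2$, then the complete graph on $n$ vertices contains $q$ Hamilton cycles and $s$ edge covers of size $\lceil n/2\rceil$, all edge-disjoint. They can be found in polynomial time.*

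*Proof* Walecki's explicit construction [1] partitions the edges into $\lfloor (n-1)/2\rfloor$ Hamilton cycles and, for even $n$, one perfect matching. Set aside $q$ cycles. For even $n$, the rest splits into $n-1-2q\ge s$ perfect matchings.

Let $n$ be odd and $s>0$. Then $s/2+q<(n-1)/2$, so at least $\lfloor s/2\rfloor+1$ cycles remain. Each splits into an edge cover of size $(n+1)/2$ and a matching that misses one vertex of our choice. Split one cycle. Its matching has at least $\lfloor s/2\rfloor$ edges. Use a different one of these edges to complete the matching of each of $\lfloor s/2\rfloor$ other cycles, choosing the missed vertex on that edge. This gives $2\lfloor s/2\rfloor+1\ge s$ covers. ∎

**Proposition 4.** *TRA computes in polynomial time a Horn example $\widehat e\approx_1e$ with $|\widehat e|\le(1+v)|e'|$ for all Horn examples $e'\approx_1e$. For $v=0$ it also minimizes the number of variables and the number of literals with each predicate.*

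*Proof* We repeatedly use a consequence of (S2) and (S3): if $s\le s'$ and $t$ is a term of the same clause as $s$, then $(s,t)\le(s',t')$ for some $t'$.

*(i) If $v=0$, there are no crossing edges.* Let $U$ be maximal, let $(U,V)$ be essential, and suppose $(U,V)\le(s,t)$. Then $s\le U$, so $(s,t)\le(U,t')$ for some $t'$. Essentiality gives $(U,t')\le(U,V)$. Thus no pair at all lies strictly above $(U,V)$.

It follows that $(V,U)$ is essential. It also follows that $V$ is maximal, since $V\le t$ extends to $(U,V)\le(s,t)$. So for $v=0$ all needed variables are maximal, and $D(d,c)$ consists of the inverses of $D(c,d)$.

*(ii) Properties of the output.* By (1), no pair of variables receives two edge types. Step 8 finds enough variables also when $d'=c$, since $|D(c,c)|\le s_c+2q_c<n_c$. The construction therefore has these properties:

- **(R1)** $\widehat e$ has the ground negative literals of $e$, and its variables have the vertex types of their classes.
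- **(R2)** Every nonempty edge type from class $c$ to class $d$ in $\widehat e$ equals $\tau(U,V)$ for some $U\in c$, $V\in d$ in $e$.
- **(R3)** For each $\tau\in D(c,d)$, every variable of class $c$ is joined with type $\tau$ to a variable of class $d$.

For (R3) in step 4, note that $(i+j)\bmod n_c$ takes every value as $j$ varies, because $n_d\ge n_c$.

*(iii) $\widehat e\preceq_1e$.* Take the positions that satisfy (S1) and send each variable of class $c$ to a term above or equivalent to the members of $c$. By (R1), the empty position is among them, and a variable may always be sent to a member of its class unless it shares a literal with the other variable of the position.

For the remaining case of (S3), let $W\mapsto t$ and let $\tau(W,W')\neq\emptyset$. Take $(U,V)$ from (R2). Since $U\le t$, there is $t'$ with $(U,V)\le(t,t')$, and we send $W'$ to $t'$. So these positions form a strategy. It contains the position that restores the original head, and Lemma 1(b) applies.

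*(iv) $e\preceq_1\widehat e$.* For a term $w$ of $\widehat e$, let $w^\circ$ be $w$ itself if it is a constant, and a fixed member of its class otherwise. Take the positions $p$ that satisfy (S1) and $U\le(Up)^\circ$ for all $U\in\mathrm{dom}\,p$. By (R1), this inequality already ensures (S1) for literals with at most one variable. Every variable has such a value, because it lies below a constant or a maximal variable.

It remains to extend $U\mapsto w$ to a variable $V$ with $\tau(U,V)\ne\emptyset$. Among the terms $t$ of $e$ with $(U,V)\le(w^\circ,t)$, choose one that makes $(w^\circ,t)$ maximal.

- If $t$ is a constant, send $V$ to $t$. If $t=w^\circ$, send $V$ to $w$.
- If $t$ is a variable and $w$ is a constant, then $t$ is maximal, because $t\le t'$ implies $(w,t)\le(w,t')$. Send $V$ to a variable of the class of $t$.
- If $w^\circ$ and $t$ are distinct variables, then $(w^\circ,t)$ is essential. Send $V$ to the neighbour of $w$ provided by (R3).

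In the first two cases, the literals on $U,V$ become literals with at most one variable, and (R1) gives (S1). In the third case, (S1) follows from $\tau(U,V)\subseteq\tau(w^\circ,t)$. The resulting strategy contains the position mapping the head of $e$ to that of $\widehat e$.

Thus $\widehat e\approx_1e$. Also $\widehat e$ is not a tautology, since two complementary literals in it would form a member of $X_1$ subsuming $e$.

*(v) Size.* Let $e'\approx_1e$, and delete its literals with more than two variables. Each remaining literal subsumes $e$, so its constants lie in $K$. For each class $c$, let $N_c$ be the set of variables of $e'$ equivalent to the members of $c$. These sets are disjoint.

Let $(U,V)$ be essential with $U\in c$ and $V\in d$, and let $U'\in N_c$. There are terms $t'$ of $e'$ and $t$ of $e$ with

$$(U,V)\le(U',t')\le(U,t).$$

By essentiality, all three pairs are equivalent. So $t'$ is a variable in $N_d$, distinct from $U'$, and $\tau(U',t')=\tau(U,V)$. Hence the sets $N_c$ satisfy (R3) in $e'$.

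Every $N_c$ is nonempty. For a maximal $U$, there are $t'$ in $e'$ and $t$ in $e$ with $U\le t'\le t$, so $t'\equiv U$. By Lemma 1(b), the two heads are mapped onto each other, so their tuples of variables are equivalent. All other classes are reached along essential pairs.

By (R3), $|N_c|\ge|D(d,c)|$ for $d\ne c$. Inside $N_c$, each symmetric type of $D(c,c)$ occupies at least $\lceil|N_c|/2\rceil$ unordered pairs, and each of the $q_c$ sets $\{\tau,\tau^{-1}\}$ occupies at least $|N_c|$. So $|N_c|$ satisfies (1), and $|N_c|\ge n_c$. Moreover, $e'$ has at least as many edges of each type inside $N_c$ as step 3 creates. Between distinct classes, each type in $D(d,c)$ occupies at least $n_d$ pairs and each type in $D(c,d)$ at least $n_c$. These are the numbers used in step 4.

Finally, $e'$ has the same ground literals as $e$ and, up to renaming, the same head. So the variables, edges and literals specified in steps 2–4, together with the head, are matched by distinct ones of the same kind in $e'$. This proves the claims for $v=0$.

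Step 6 at most doubles the count. The negative literals added in step 8 are no more numerous than those containing the corresponding head variable of $e'$, by (R3) for $e'$ and the equivalence of the head tuples. Hence $|\widehat e|\le(1+v)|e'|$.

Taking $e'=e$ shows that $n_c\le|vars(e)|$, so all steps take polynomial time. The statements on safety and on $\mathrm{opt}_1$ follow from Propositions 2 and 3. ∎

**Proposition 5.** *A smallest function-free clause x-equivalent to $A$ w.r.t. $X_1^*$ is computable in polynomial time, and it is Horn if $A$ is.*

*Proof* Obtain the negative clause $A^-$ by replacing each positive literal $p(\bar t)$ with $\neg p^+(\bar t)$, where $p^+$ is a new predicate. This translation preserves size, treewidth and θ-subsumption. So $A$ and $B$ are x-equivalent w.r.t. $X_1^*$ exactly when $A^-\approx_1B^-$. Run TRA on $A^-$, where $v=0$, and translate back. By Proposition 4 the result is smallest, and it has no more positive literals than $A$. ∎

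### A.4 The Lower Bound

Fix $k\ge2$. A *structure* is a negative, constant-free clause with unary and binary predicates, identified with its body. A *query* is a structure of treewidth at most 2, and "maps to" means "θ-subsumes". Let $\nu(A)$ be the least number of variables of a structure $B\approx_2A$. Then

$$\mathrm{opt}_k(A)\ge\nu(A)/2. \tag{3}$$

To see this, take an example safely equivalent to $A$, keep its unary and binary body atoms, and replace its constants by new variables. The same queries map to the result as to $A$.

We reduce from the following consequence of [7, Theorem 3]. *There is $\delta>0$ such that the following is NP-hard for every $0<\varepsilon<\delta$. Given $m$ linear equations over $\mathbb F_2$, with at most three unknowns per equation and three occurrences of each unknown, distinguish the case that some assignment violates at most $\varepsilon m$ equations from the case that every assignment violates at least $\delta m$.*

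**Nodes and links.** Put $r=k+2$ and $I=\{1,\dots,r\}$. The bracket $[\,\cdot\,]$ is 1 if the enclosed condition holds and 0 otherwise.

Each unknown $x$ is a *node*, with space $E_x=\mathbb F_2$. Each equation $q$, with right-hand side $b_q$, has nodes $q_1,\dots,q_r$. The coordinates of $q_i$ are the elements of $I\setminus\{i\}$, together with the unknowns of $q$ if $i=1$. The space $E_{q_i}$ consists of the vectors over these coordinates with even sum. The *links* of $q$ are the conditions

$$z_{q_i}(j)+z_{q_j}(i)=b_q\,[(i,j)=(1,2)]\quad(i<j),\qquad z_{q_1}(x)+z_x=0\quad(x\text{ in }q).$$

Each link has the form $\lambda(z_u)+\mu(z_v)=b$, with nonzero linear functionals $\lambda$ on $E_u$ and $\mu$ on $E_v$.

Given an assignment $a$, set $z_x=a(x)$ and choose the other coordinates to satisfy all links, ignoring evenness. Summing the links of $q$ shows that an odd number of its nodes have odd sum exactly when $a$ violates $q$. Flipping $z_{q_i}(j)$ and $z_{q_j}(i)$ preserves the links and changes the parities of just these two nodes. So we can leave no odd node in a satisfied equation, and exactly one, at any chosen place, in a violated equation.

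Fix such values at the unknowns and at the nodes of satisfied equations, and put $Z_u^a=\{z_u\}$ for these nodes. For nodes of violated equations, put $Z_u^a=E_u$. A *near-solution for $a$* satisfies all links and has $z_u\in Z_u^a$ everywhere, except at one odd node in each violated equation.

**The structure $\Gamma(a)$.** Its variables are the tuples $(u,i,s,f)$, where $u$ is a node, $i\in I$, $s\in Z_u^a$, and

$$f:I\setminus\{i\}\to E_u,\qquad \textstyle\sum_jf(j)=s\,[i=1].$$

Let $G_{u,i}$ be the group of maps $I\setminus\{i\}\to E_u$ with sum zero. The atoms are:

- $\mathsf{lab}_{u,i}$ on every $(u,i,s,f)$;
- $\mathsf{shift}_{u,i,g}$ from $(u,i,s,f)$ to $(u,i,s,f+g)$, for $g\in G_{u,i}$;
- $\mathsf{vert}_{u,i,j}$ from $(u,i,s,f)$ to $(u,j,s,f')$, for $i<j$, whenever $f(j)+f'(i)=0$;
- $\mathsf{hor}_{\ell,i}$ from $(u,i,s,f)$ to $(v,i,s',f')$, for a link $\ell$ of the form $\lambda(z_u)+\mu(z_v)=b$, whenever $\lambda(s)+\mu(s')=b$ and $\lambda(f(j))+\mu(f'(j))=b\,[(i,j)=(1,2)]$ for all $j\ne i$.

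Put $N=\sum_{u,i}|G_{u,i}|$. There is an integer $c\geq1$, depending only on $k$, with three properties. We have $N\le cm$. Each variable occurs in at most $c$ atoms. If $a$ violates $w$ equations, then $\Gamma(a)$ has at most $N+cw$ variables.

**Lemma 5** *$\Gamma(a)\approx_k\Gamma(a')$ for all assignments $a,a'$.*

*Proof* By symmetry, it suffices to give a strategy from $\Gamma(a)$ to $\Gamma(a')$. A domain of at most $k+1$ variables *uses* the nodes $u$ and indices $i$ that appear in it. Choose a near-solution $z$ for $a'$ whose odd nodes are unused. Choose also a symmetric matrix $\pi$ over $\mathbb F_2$ such that $\sum_{j\ne i}\pi(i,j)=[i=1]$ for all $i$ except one unused index. For all such choices, take the position

$$(u,i,s,f)\mapsto(u,i,z_u,\tilde f),\qquad \tilde f(j)=f(j)+\pi(i,j)(s+z_u).$$

The values are variables of $\Gamma(a')$, since $\sum_j\tilde f(j)=z_u[i=1]$. Labels and shifts are preserved. The $\mathsf{vert}$ atoms are preserved because $\pi$ is symmetric. For a $\mathsf{hor}$ atom, both $(s,s')$ and $(z_u,z_v)$ satisfy the link. So $\lambda(s+z_u)+\mu(s'+z_v)=0$, and the added terms cancel. This gives (S1). Condition (S2) is clear, and $\pi=0$ gives the empty position.

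For (S3), add a variable with node $u$ and index $i$ to a domain of size at most $k$. If $u$ is odd, its equation has a node that remains unused, because $r=k+2$. Move the odd parity there by a flip. Similarly, if $i$ is the exceptional index, flip $\pi(i,j)=\pi(j,i)$ for an index $j$ that remains unused. Neither change affects the values already assigned. ∎

**Lemma 6** *If every assignment violates at least $\delta m$ equations, then $\nu(\Gamma(a))\ge N+\delta m/3$.*

*Proof* Let $B\approx_2\Gamma(a)$, and let $B_{u,i}$ be its set of variables labelled $\mathsf{lab}_{u,i}$. These sets are disjoint, since no variable of $\Gamma(a)$ has two labels.

*(i) Coordinates.* The star with atoms $\mathsf{shift}_{u,i,g}(O,Y_g)$ and $\mathsf{lab}_{u,i}(Y_g)$, for all $g\in G_{u,i}$, maps to $\Gamma(a)$ and hence to $B$. Fix one image, with centre $o_{u,i}$. The images of the $Y_g$ are distinct, because no ordered pair in $\Gamma(a)$ carries two different shifts. Thus $|B_{u,i}|\ge|G_{u,i}|$.

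Call $u$ *tight* if equality holds for all $i$. For tight $u$, every $y\in B_{u,i}$ is the image of exactly one $Y_g$, and we write $\bar y=g$.

*(ii) The relations are affine in these coordinates.* Consider atoms of $B$ whose arguments carry the labels appropriate to their predicate and belong to tight nodes. An atom $\mathsf{shift}_{u,i,g}(y,y')$ forms a triangle with two shifts from $o_{u,i}$. As a query, this triangle maps to $\Gamma(a)$. So $\bar y'=\bar y+g$.

Let $R$ be a $\mathsf{vert}$ or $\mathsf{hor}$ predicate. In $\Gamma(a)$, a linear expression $L(f,f')$ is constant on the $R$-atoms. It is $f(j)+f'(i)$ in the first case and $(\lambda(f(j))+\mu(f'(j)))_{j\ne i}$ in the second. Two atoms $R(y_1,y_1')$ and $R(y_2,y_2')$ of $B$, together with four shifts from the two centres, are an image of a 6-cycle. Map this cycle to $\Gamma(a)$, and let $f,f'$ be the last components of the images of the centres. Then

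$$L(f+\bar y_1,f'+\bar y_1')=L(f+\bar y_2,f'+\bar y_2').$$

By linearity, $L(\bar y,\bar y')$ is constant on the $R$-atoms of $B$ under consideration.

*(iii) A 5-cycle.* Fix a link $\ell$ of the form $\lambda(z_u)+\mu(z_v)=b$, and indices $i<j$. We claim that for some $g\in G_{v,i}$ with $\mu(g(j))=b\,[(i,j)=(1,2)]$, the query

$$\mathsf{vert}_{u,i,j}(Y_1,Y_2),\ \ \mathsf{hor}_{\ell,i}(Y_1,Y_3),\ \ \mathsf{shift}_{v,i,g}(Y_3,Y_4),\ \ \mathsf{vert}_{v,i,j}(Y_4,Y_5),\ \ \mathsf{hor}_{\ell,j}(Y_2,Y_5),$$

with the appropriate labels added, maps to $\Gamma(a)$.

A near-solution with its odd nodes away from $u,v$ provides $s\in Z_u^a$ and $s'\in Z_v^a$ satisfying $\ell$. Send $Y_1,\dots,Y_5$ to

$$(u,i,s,f),\quad(u,j,s,0),\quad(v,i,s',f'),\quad(v,i,s',f'+g),\quad(v,j,s',0).$$

For $i>1$, take $f,f',g$ all zero. For $i=1$, choose $h\in I\setminus\{1,j\}$ and $w\in E_v$ with $\mu(w)=b$. Writing $\chi_h$ for the indicator function of $h$, take

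$$f=s\chi_h,\qquad f'=w\chi_2+(s'+w)\chi_h,\qquad g=[j=2]\,w(\chi_2+\chi_h).$$

Then $f(j)=0$, $(f'+g)(j)=0$ and $\lambda\circ f+\mu\circ f'=b\chi_2$, as required. So the query maps to $\Gamma(a)$, and therefore to $B$. In particular, every $\mathsf{vert}$ and $\mathsf{hor}$ predicate has a correctly labelled atom in $B$.

*(iv) Decoding.* For a tight node $u$, let $\alpha_u(i,j)\in E_u$ be the constant that (ii) assigns to $\mathsf{vert}_{u,i,j}$. Put

$$z_u=\sum_{i<j}\alpha_u(i,j)\in E_u.$$

For a link $\ell$ between tight nodes $u,v$, let $(\beta(i,j))_{j\ne i}$ be the constant of $\mathsf{hor}_{\ell,i}$. Coordinates have sum zero, so $\sum_{j\ne i}\beta(i,j)=0$. An image $y_1,\dots,y_5$ of the 5-cycle in $B$ satisfies

$$\bar y_1(j)+\bar y_2(i)=\alpha_u(i,j),\qquad \bar y_3(j)+g(j)+\bar y_5(i)=\alpha_v(i,j),$$

$$\lambda(\bar y_1(j))+\mu(\bar y_3(j))=\beta(i,j),\qquad \lambda(\bar y_2(i))+\mu(\bar y_5(i))=\beta(j,i).$$

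Consequently,

$$\lambda(\alpha_u(i,j))+\mu(\alpha_v(i,j))=\beta(i,j)+\beta(j,i)+b\,[(i,j)=(1,2)].$$

Summing over $i<j$ gives $\lambda(z_u)+\mu(z_v)=b$. So all links between tight nodes hold.

Assign $z_x$ to each tight unknown $x$ and zero to the others. If the nodes and unknowns of an equation are all tight, summing its links shows that it is satisfied. Each node is involved in at most three equations, so at least $\delta m/3$ nodes are not tight. Each of them contributes a variable beyond the $N$ counted in (i). ∎

**Composition.** Let $A,C$ be nonempty structures with disjoint sets of predicates. The structure $A[C]$ consists of $A$ and, for each $x\in vars(A)$, a copy of $C$ on new variables $(x,y)$, $y\in vars(C)$. It also has the atoms $\mathsf{up}(x)$, $\mathsf{low}((x,y))$ and $\mathsf{own}((x,y),x)$, with three new predicates. We call $x$ the *owner* of itself and of each $(x,y)$.

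**Lemma 7** *(a) If $A\approx_kA'$ and $C\approx_kC'$, then $A[C]\approx_kA'[C']$. (b) $\nu(A[C])\ge\nu(A)\,\nu(C)$.*

*Proof* By (S1)–(S3), a strategy between structures has only variables as values.

(a) Take the positions of the form $x\mapsto xp$, $(x,y)\mapsto(xp,yp_x)$. Here $p\in S_k(A,A')$ is defined on the owners involved, and $p_x\in S_k(C,C')$ for each such owner $x$. Conditions (S1)–(S3) are inherited from $p$ and the $p_x$. The other direction is symmetric.

(b) Let $B\approx_2A[C]$. Delete, with their atoms, the variables of $B$ that are not values of positions in $S_2(A[C],B)$. That set remains a strategy, so the equivalence is preserved.

Every remaining variable is labelled $\mathsf{up}$ or $\mathsf{low}$, and we call it upper or lower accordingly. Queries with at most two variables show that no variable has both labels, and that every predicate takes arguments with the same labels as in $A[C]$.

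Call a walk *inner* if it follows, in either direction, only $\mathsf{own}$ atoms and binary atoms with predicates of $C$. In $A[C]$, inner walks preserve the owner. A *block* is a component of $B$ under inner walks that contains an upper variable. Form $B^*$ from the atoms of $B$ with predicates of $A$ by identifying the upper variables of each block.

We show that $B^*\approx_2A$. A query that maps to $A$ maps to $B$, and hence to $B^*$. Conversely, let a query $Q$ map to $B^*$. For each variable $Y$ of $Q$, choose an upper variable in its block and add $\mathsf{up}(Y)$ to $Q$. For each original atom of $Q$, choose a preimage atom in $B$. Its arguments are connected to the chosen upper variables by inner walks. Attach fresh paths copying these walks to the arguments in $Q$, and move the atom to the far ends of the paths.

The new structure maps to $B$. Its graph arises from that of $Q$ by replacing edges with parallel paths and attaching paths and cycles at single vertices. So it has treewidth at most 2, and it maps to $A[C]$. There the two ends of each attached path are upper variables with the same owner, so they coincide. Hence $Q$ maps to $A$. It follows that there are at least $\nu(A)$ blocks.

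Now fix a block, and let $C'$ consist of its atoms with predicates of $C$. A query that maps to $C'$ maps to $A[C]$, and then to $C$ by forgetting owners.

Conversely, let a connected query $Q$ map to $C$. An upper variable $y$ of the block is the value of some $x\in vars(A)$ under a position. Add to $Q$ one atom $\mathsf{own}(Y,O)$, with $Y\in vars(Q)$ and $O$ fresh. This query maps to $A[C]$ with $O\mapsto x$. By Lemma 1(a), it maps to $B$ with $O\mapsto y$. By connectedness, $Q$ then maps to $C'$. Disconnected queries are handled componentwise.

So $C'\approx_2C$, and each block has at least $\nu(C)$ variables. ∎

**Proposition 6.** *For $k\ge2$, approximating $\mathrm{opt}_k$ on structures within a constant factor is NP-hard. A polynomial-time approximation within $2^{(\log|e|)^{1-\eta}}$ would put NP in quasi-polynomial time.*

*Proof* Take $\varepsilon=\delta/(12c)$. We may assume $m\ge12/\delta$, since smaller systems can be solved directly. Define $\Gamma^1(a)=\Gamma(a)$ and $\Gamma^{t+1}(a)=\Gamma(a)[\Gamma^t(a)]$, with a separate copy of the predicates at each level.

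If $\Gamma(a)$ has $n$ variables, then $\Gamma^t(a)$ has fewer than $(n+1)^t$. Each is the first argument of at most $c+2t$ atoms. Let $e=\Gamma^t(0)$ be the structure for the all-zero assignment. It can be built in time $m^{O(t)}$.

Suppose that some $a$ violates at most $\varepsilon m$ equations. By Lemmas 5 and 7(a), $\Gamma^t(a)\approx_ke$, so Proposition 2 gives

$$\mathrm{opt}_k(e)\le(c+2t)(N+c\varepsilon m+1)^t\le(c+2t)(N+\delta m/6)^t.$$

Suppose instead that every assignment violates at least $\delta m$ equations. Then (3) and Lemmas 6 and 7(b) give

$$\mathrm{opt}_k(e)\ge\tfrac12(N+\delta m/3)^t.$$

Since $N\le cm$, the ratio of the two bounds is at least

$$\frac{(1+\gamma)^t}{2c+4t},\qquad \gamma=\frac{\delta}{6c+\delta}.$$

For a sufficiently large constant $t$, this exceeds any prescribed constant, which proves the first claim.

For the second, take $t=\lceil(\log m)^{1/\eta}\rceil$. The reduction then takes quasi-polynomial time, and $\log|e|=O(t^{1+\eta})$. Hence $(\log|e|)^{1-\eta}=O(t^{1-\eta^2})=o(t)$, whereas the ratio is $2^{\Omega(t)}$. ∎

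## References

1. Alspach, B.: The wonderful Walecki construction. Bulletin of the Institute of Combinatorics and its Applications **52**, 7–20 (2008)
2. Barceló, P., Romero, M., Zeume, T.: A more general theory of static approximations for conjunctive queries. arXiv:1904.00934 (2019)
3. Bustan, D., Grumberg, O.: Simulation-based minimization. ACM Transactions on Computational Logic **4**(2), 181–206 (2003)
4. Cai, J.Y., Fürer, M., Immerman, N.: An optimal lower bound on the number of variables for graph identification. Combinatorica **12**(4), 389–410 (1992)
5. Dalmau, V., Kolaitis, P.G., Vardi, M.Y.: Constraint satisfaction, bounded treewidth, and finite-variable logics. In: CP 2002, pp. 310–326 (2002)
6. Karger, D., Motwani, R., Ramkumar, G.D.S.: On approximating the longest path in a graph. Algorithmica **18**(1), 82–98 (1997)
7. Karpinski, M., Lampis, M., Schmied, R.: New inapproximability bounds for TSP. arXiv:1303.6437 (2013)
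8. Kolaitis, P.G., Vardi, M.Y.: On the expressive power of Datalog: tools and a case study. Journal of Computer and System Sciences **51**(1), 110–134 (1995)
9. Kuželka, O., Szabóová, A., Železný, F.: A method for reduction of examples in relational learning. Journal of Intelligent Information Systems **42** (2014)
10. Lothaire, M.: Combinatorics on Words. Addison-Wesley (1983)
11. Nienhuys-Cheng, S.H., de Wolf, R.: Foundations of Inductive Logic Programming. Springer (1997)
12. Otto, M.: Canonization for two variables and puzzles on the square. Annals of Pure and Applied Logic **85**(3), 243–282 (1997)
13. Tseitin, G.S.: On the complexity of derivation in propositional calculus. In: Studies in Constructive Mathematics and Mathematical Logic, Part II (1968)
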